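\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfpagemode=UseNone]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DR}{\Delta^{\mathrm{R}}}
\newcommand{\DX}{\Delta^{\mathrm{X}}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Low}{Low}

\title{Suboptimality of conformal prediction under randomness:\\
  the exact loss in minimax exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A conformal predictor keeps its coverage for all exchangeable data,
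  although its users usually assume more, namely randomness (IID data).
  We ask whether conformal prediction attains the minimax rate
  of the predictors that have the same coverage under randomness only.
  Efficiency is measured by the excess of the expected size
  of the prediction set over that of the oracle set.
  The answer is no, and we find the exact worst-case exponent.
  If the rate $n^{-a}$ is attainable on a statistical model under randomness,
  then conformal predictors attain $n^{-a^*}$, where $a^*=2a/(2+\min(a,1/2))$,
  up to a logarithmic factor when $a>1/2$.
  For every $a>0$ there is such a model on which no conformal predictor does better.
  In particular, $n^{-1/2}$ can become $n^{-2/5}$, even in binary classification.
  With unbounded labels, conformal prediction can need quadratically more data,
  even if it is allowed a lower coverage.
\end{abstract}

\section{Introduction}
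\label{sec:introduction}

Distribution-free prediction sets are normally required to be valid
under \emph{randomness}, the assumption that the examples
are independent and identically distributed (IID).
The standard way of constructing them,
conformal prediction \cite{ABB,ALRW},
gives validity under the weaker assumption of exchangeability.
It is essentially the only way of doing so \cite{NVG,ALRW,TBR}.
The stronger guarantee may, however, have a cost:
a method that is valid only under randomness might output smaller sets.

Nouretdinov, V'yugin, and Gammerman \cite{NVG} argued that this cost is small
and called conformal prediction universal.
Vovk \cite{Vovk}, whose paper is our starting point,
proved versions of their result with explicit constants.
In binary classification, for example, he turns any predictor
that is valid under randomness and ignores the order of the training examples
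into a conformal predictor with the following property:
with probability at least $1-\epsilon$,
the p-value $P$ of the false label grows to at most
$\e P^{1-\delta}/(\delta\epsilon)$, where $\delta\in(0,1)$ is a parameter.
He asks for a comparison that does not pass through e-values,
for optimality results beyond e-prediction,
and whether the gap between the two assumptions can be exploited.

These universality theorems let the significance level change.
They therefore leave open the comparison that a user would make,
which is to fix the coverage and see which sets are smaller.
For this comparison, conformal predictors are known to be rate optimal
in particular models \cite{LRW,LW,Ohn}.
Tibshirani, Barber, and Ramdas \cite{TBR} identify the best predictor
for a given data distribution, but only among those valid under exchangeability.
In the other direction, Vovk \cite{IRP} improves small inductive conformal p-values
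by factors of up to $\e$,
and Li \cite{Li} gives a finite-sample example
in which asking only for IID validity lowers the optimal risk.
None of these results says whether conformal prediction
can miss a minimax rate.

We show that it can, and by how much.
The worst-case effect of insisting on conformal prediction
is to replace the rate $n^{-a}$ by $n^{-a^*}$, where
\begin{equation}\label{eq:astar}
  a^*
  :=
  \begin{cases}
    2a/(2+a) & \text{if $0<a\le1/2$}\\
    4a/5 & \text{if $a\ge1/2$}.
  \end{cases}
\end{equation}
The upper bound holds for every statistical model,
with no regularity conditions on the model or on the predictors.
The lower bound holds against every predictor valid under exchangeability,
randomized or not, on a model that does not depend on the sample size.
Since $a^*<a$ for all $a$, no polynomial rate is preserved in general.
Since $a^*\ge4a/5$, at most one fifth of the exponent is ever lost.

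Several of our tools have a history.
The conformal predictor in the upper bound averages over subsamples,
as in subagging \cite{BY},
and lets prediction sets vote, as in \cite{GR}.
The lower bound combines two-out-of-many secret sharing \cite{Shamir}
with the birthday problem.
Collisions are the classical way of telling sampling with replacement
from sampling without replacement \cite{Freedman}.
They also produce quadratic thresholds in inference
for the regression function \cite{LB}
and in the certification of learning guarantees \cite{DP}.

Section~\ref{sec:definitions} defines the two kinds of predictors
and their minimax risks.
Section~\ref{sec:results} states the main theorem,
followed by the finite-sample upper and lower bounds behind it.
Section~\ref{sec:applications} draws further consequences
for classification and for unbounded labels,
and Sect.~\ref{sec:conclusion} lists limitations and open questions.
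The proofs are in Appendix~\ref{app:proofs}.

We write $Qf$ for $\int f\dd Q$ and $x_+$ for $\max(x,0)$.
The letters $c$ and $C$ stand for positive constants
that may change from line to line.

\section{Definitions}
\label{sec:definitions}

An \emph{example} $z=(x,y)$ consists of an object $x\in\bX$ and a label $y\in\bY$,
where $\bX$ and $\bY$ are measurable spaces; set $\bZ:=\bX\times\bY$.
A \emph{predictor} with $n$ training examples
is a measurable function $\phi:\bZ^{n+1}\to[0,1]$.
The value $\phi(z_1,\dots,z_n,(x,y))$ is the probability,
over the predictor's internal randomization,
that $y$ is \emph{excluded} from the prediction set for the test object $x$.
A predictor is \emph{deterministic} if it takes values in $\{0,1\}$,
and \emph{train-invariant} if it is symmetric in its first $n$ arguments.

Fix a significance level $\alpha\in(0,1)$.
Adapting the terminology of \cite{Vovk} to a fixed level,
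we call $\phi$
\begin{itemize}
\item
  a \emph{randomness predictor} if $Q^{n+1}\phi\le\alpha$
  for all probability measures $Q$ on $\bZ$;
\item
  an \emph{exchangeability predictor} if $P\phi\le\alpha$
  for all exchangeable probability measures $P$ on $\bZ^{n+1}$;
\item
  a \emph{conformal predictor} if it is a train-invariant exchangeability predictor.
\end{itemize}
For deterministic predictors the last definition agrees with the usual one
in terms of nonconformity scores \cite[Sect.~2]{Vovk}.
Full and inductive (split) conformal prediction, smoothed or not,
all yield exchangeability predictors.
The level is $\alpha$ unless we say otherwise.

As in \cite{Vovk}, efficiency is measured by a Markov kernel $B$ from $\bZ$ to $\bY$.
Let $\tilde Q$ be the distribution of $(x,y')$,
where $(x,y)\sim Q$ and $y'\sim B(\cdot\mid(x,y))$.
The \emph{size} of $\phi$ and the \emph{oracle size} are
\[
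  \size(\phi,Q):=(Q^n\times\tilde Q)(1-\phi),
  \qquad
  \size^*(Q):=\inf_{f:\,Qf\le\alpha}\tilde Q(1-f),
\]
where $f$ ranges over the measurable functions $\bZ\to[0,1]$.
Two cases will be used in the lower bounds.
In \emph{bounded regression}, $\bY=[0,1]$ and $B$ is Lebesgue measure,
so the size is the expected length of the prediction set.
In \emph{binary classification}, $\bY=\{0,1\}$ and $B$ flips the label,
so the size is the probability that the set contains the false label.

The \emph{excess size} is
$\Delta(\phi,Q):=\size(\phi,Q)-\size^*(Q)$.
It is nonnegative for randomness predictors,
as we see by integrating out the training examples.
A \emph{model} $\QQ$ is any set of probability measures on $\bZ$.
Its two minimax risks are
\[
  \DR_n(\QQ):=\inf_{\phi}\sup_{Q\in\QQ}\Delta(\phi,Q),
  \qquad
  \DX_n(\QQ):=\inf_{\psi}\sup_{Q\in\QQ}\Delta(\psi,Q),
\]
where $\phi$ ranges over the randomness predictors
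and $\psi$ over the exchangeability predictors with $n$ training examples.
The model is used only to judge efficiency;
validity is required outside it as well.
Clearly $\DR_n\le\DX_n$.
Averaging $\psi$ over the orderings of the training examples
preserves its validity and size,
so $\DX_n$ is also the minimax risk of conformal predictors.

\begin{remark}
  We allow randomization because otherwise ties alone can keep
  the excess size of conformal predictors away from zero.
  Suppose there is a single object, there are two labels,
  $Q$ and $B$ are uniform, and $\alpha<1/2$.
  A deterministic conformal predictor can exclude a label
  only if that label makes up at most a fraction $\alpha$ of the augmented data.
  Its size tends to $1$, while the oracle size is $1-\alpha$.
\end{remark}

\section{Main results}
\label{sec:results}

\begin{theorem}\label{thm:rates}
  Let $\alpha\in(0,1)$ and $a>0$, and define $a^*$ by \eqref{eq:astar}.
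  \begin{enumerate}
  \item[(a)]
    For all $\bX$, $\bY$, $B$, and $\QQ$,
    if $\DR_n(\QQ)=O(n^{-a})$, then
    \[
      \DX_n(\QQ)
      =
      \begin{cases}
        O(n^{-a^*}) & \text{if $a\le1/2$}\\
        O(n^{-a^*}\ln^a n) & \text{if $a>1/2$}.
      \end{cases}
    \]
  \item[(b)]
    In bounded regression with $\bX=[0,1]$,
    there are a model $\QQ$ and constants $c,C>0$ such that, for all $n\ge1$,
    \[
      \DR_n(\QQ)\le Cn^{-a}
      \qquad\text{and}\qquad
      \DX_n(\QQ)\ge cn^{-a^*}.
    \]
    The first bound is attained by deterministic train-invariant predictors.
    For $a\le1/2$ the same is true in binary classification.
  \end{enumerate}
\end{theorem}

For $a\le1/2$ the two parts match up to constant factors,
and for $a>1/2$ up to a logarithmic factor.
Thus the rate $n^{-1/2}$ becomes $n^{-2/5}$ in the worst case,
and $n^{-1/3}$ becomes $n^{-2/7}$.
Part~(b) is not an effect of rounding the level:
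its proof shows that, for large $n$, the lower bound also holds
for exchangeability predictors at level $\alpha+O(n^{-1/2})$.
Theorem~\ref{thm:rates} is deduced in Sect.~\ref{app:rates}
from the results of the next two subsections.

\subsection{From randomness prediction to conformal prediction}
\label{subsec:upper}

Let $\phi$ be a randomness predictor with $n$ training examples,
and suppose we have $N\ge2n$ training examples.
Set $l:=\lceil N/2\rceil$ and $m:=N-l$.
For $z\in\bZ$, the \emph{vote} $\bar p(z)$ is the average of
$\phi(z_{i_1},\dots,z_{i_n},z)$ over all $n$-tuples
of distinct indices in $\{1,\dots,l\}$.
With $J:=1024$, put
\[
  f_-(z):=\bigl(1-J(1-\bar p(z))\bigr)_+,
  \qquad
  f_+(z):=\min(1,J\bar p(z)),
\]
so that $f_-\le\bar p\le f_+$.
Give each calibration example $z_{l+1},\dots,z_N$
and the candidate test example $z_{N+1}=(x,y)$ the nonconformity score
\[
  \zeta_i:=1_{\{\xi_i<f_-(z_i)\}}+1_{\{\xi_i<f_+(z_i)\}}\in\{0,1,2\}.
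\]
Exclude $y$ if
\begin{equation}\label{eq:p-value}
  \frac{|\{i:\zeta_i>\zeta_{N+1}\}|+\tau\,|\{i:\zeta_i=\zeta_{N+1}\}|}{m+1}\le\alpha.
\end{equation}
Here $i$ ranges over $l+1,\dots,N+1$,
and $\tau$ and the $\xi_i$ are independent and uniform on $[0,1]$.

This is a smoothed inductive conformal predictor.
Under exchangeability its scores are exchangeable,
so its error probability is exactly $\alpha$ \cite{ALRW}.
Let $\phi^{[N]}$ be the conformal predictor obtained by applying it
to a random ordering of the training examples.
The construction does not involve $B$, $Q$, or $\QQ$.

\begin{theorem}\label{thm:upper}
  There are $c,C>0$ depending only on $\alpha$ such that,
  for every randomness predictor $\phi$ with $n\ge1$ training examples,
  every $N\ge2n$, every $B$, and every $Q$,
  \begin{equation}\label{eq:upper}
    \Delta(\phi^{[N]},Q)
    \le
    C\Delta(\phi,Q)
    +
    C\Bigl(\frac nN\Bigr)^2
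    \exp\left(-\frac{cN}{n^{5/4}(2+\ln n)^{1/4}}\right).
  \end{equation}
\end{theorem}

So slightly more than $n^{5/4}$ examples make the last term
smaller than any given power of $1/n$.
The exponents $2$ and $5/4$ in \eqref{eq:upper} are both optimal,
since improving either would contradict Theorem~\ref{thm:rates}(b).

Here is where they come from.
Given its training set, $\phi$ may have an error rate far from $\alpha$,
and the conformal predictor has to compensate by combining subsamples.
With $k:=N/n$, disjoint subsamples reveal only those behaviours of $\phi$
that have probability at least of order $1/k$.
Overlapping subsamples reach down to $1/k^2$,
except for behaviours triggered by a single rare example
(Lemma~\ref{lem:reweight}).
Such examples have no first-order effect on the error probability
unless $\phi$ is conservative,
because $\phi$ stays valid when we delete them or double their frequency.
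This gives the factor $k^{-2}$.
Validity under small tilts of $Q$ has a second consequence:
$\phi$ is either conservative or unstable, by about $n^{-1/2}$
(Lemma~\ref{lem:valid}).
This leaves a margin for adjusting the error rate,
and the margin absorbs the term $k^{-2}$ once $k\gg n^{1/4}$.

\subsection{Randomness predictors that conformal predictors cannot match}
\label{subsec:lower}

In the following models the labels are determined by a secret.
Each object falls into one of many cells and carries a share of the secret.
Two objects in the same cell reveal the secret,
whereas objects in distinct cells reveal nothing.

Let $(M_i,\beta_i,R_i)$, $i\in I$, be a countable family
with $M_i\in\mathbb N$, $\beta_i\in(0,1]$, and $R_i>0$.
We treat two cases together.
In regression, $\bY$ is an interval containing every $[0,R_i]$,
size means expected length,
and $\mathbb T:=[0,1)$ with addition modulo~1.
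In binary classification, $R_i=1$
and $\mathbb T:=\{0,1\}$ with addition modulo~2.
Set $\mathbb G_i:=\mathbb T^{M_i}$.
An object is a tuple $(i,b,u,t,v)$ consisting of
an \emph{index} $i\in I$, a \emph{flag} $b\in\{0,1\}$,
a \emph{cell} $u\in\{1,\dots,M_i\}$,
and two sequences $t\in\{0,1\}^{\mathbb N}$ and $v\in\mathbb G_i^{\mathbb N}$.
The object space is an uncountable standard Borel space,
so it can be identified with $[0,1]$.

Given $i$, a \emph{secret} $\theta\in\mathbb G_i$,
and an array $\sigma=(\sigma_{u,j})_{u\le M_i,\,j\in\mathbb N}$
of elements of $\mathbb G_i$,
define $Q_{i,\theta,\sigma}$ as follows.
The index is $i$.
The components $b$, $u$, and $t$ are independent:
$b=1$ with probability $\beta_i$, $u$ is uniform,
and $t$ is a sequence of fair coin tosses.
Finally,
\begin{equation}\label{eq:model}
  v_j=\sigma_{u,j}+t_j\theta\quad(j\in\mathbb N),
  \qquad
  y=bR_i\theta_u.
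\end{equation}
Let $\QQ_i$ be the set of all $Q_{i,\theta,\sigma}$.
Under each of them the label is a function of the object,
so the oracle size is $0$.
The probability that $n+1$ uniform draws from $M$ cells are distinct is
\[
  \pi(n,M):=\prod_{j=1}^n\Bigl(1-\frac jM\Bigr)_+,
\]
and it satisfies
\begin{equation}\label{eq:birthday}
  1-\frac{n(n+1)}{2M}\le\pi(n,M)\le\exp\Bigl(-\frac{n(n+1)}{2M}\Bigr).
\end{equation}

\begin{theorem}\label{thm:lower}
  \begin{enumerate}
  \item[(a)]
    For each $n\ge8/\alpha$ there is a deterministic train-invariant
    randomness predictor $\phi$ with $n$ training examples such that,
    for all $i\in I$ and $Q\in\QQ_i$,
    \[
      \size(\phi,Q)=R_i\,\pi(n,M_i)\,\frac{\E(K_i-\kappa_i)_+}{n+1},
      \qquad
      \kappa_i:=\left\lfloor\frac{\alpha(n+1)-4}{\pi(n,M_i)}\right\rfloor.
    \]
    Here $K_i$ is binomial with parameters $n+1$ and $\beta_i$,
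    and $\kappa_i:=\infty$ if $\pi(n,M_i)=0$.
  \item[(b)]
    Every exchangeability predictor $\psi$ at level $\alpha'$
    with $N$ training examples satisfies, for all $i\in I$,
    \[
      \sup_{Q\in\QQ_i}\size(\psi,Q)\ge R_i\,\pi(N,M_i)\,(\beta_i-\alpha').
    \]
  \end{enumerate}
\end{theorem}

The predictor in (a) makes no errors on the model when there is a collision,
and it spends its allowance of errors on the data sequences without one.
It can afford an error rate of about $\alpha/\pi(n,M_i)$ on those sequences,
since no IID distribution avoids collisions more often than the uniform one.
An exchangeable distribution can avoid collisions with certainty,
so a conformal predictor is held to $\alpha$ there.
The proof is in Sect.~\ref{app:lower}.

\section{Applications to classification and unbounded regression}
\label{sec:applications}

If the model may depend on $n$,
the gap at equal sample sizes does not even tend to zero.

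\begin{corollary}\label{cor:binary}
  Let $\alpha\le1/2$.
  In binary classification there are models $\QQ^{(n)}$ with
  $\DR_n(\QQ^{(n)})\to0$ and $\liminf_n\DX_n(\QQ^{(n)})\ge\alpha/2$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:lower} with a single index,
  $\beta=2\alpha$, and $M=\lceil n^2/(2\ln2)\rceil$.
  Then $\pi(n,M)\to1/2$ and $\kappa/(n+1)\to\beta$.
\end{proof}

So far the two predictors have had the same level.
With unbounded labels, raising the level of the conformal predictor
does not close the gap, and the gap in sample size is quadratic.

\begin{corollary}\label{cor:quadratic}
  Let $\bY=\mathbb R$, let size mean expected length,
  and let $\alpha<\alpha'<1$.
  \begin{enumerate}
  \item[(a)]
    For each $n\ge8/\alpha$ there is a model on which
    some randomness predictor at level $\alpha$ with $n$ training examples
    has size $0$,
    while every exchangeability predictor at level $\alpha'$ with
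    \[
      N<\left\lfloor\frac{n(n+1)}{2\ln(2/\alpha)}\right\rfloor
    \]
    training examples has infinite worst-case size.
  \item[(b)]
    If $N\ge\alpha'n(n+1)/(2(\alpha'-\alpha))$,
    then for every randomness predictor $\phi$ at level $\alpha$
    with $n$ training examples
    there is a conformal predictor at level $\alpha'$ with $N$ training examples
    that has the same size as $\phi$ under every $Q$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  For (a), take $I=\mathbb N$, $\beta_i=1$, $R_i=i$,
  and $M_i=M:=\lfloor n(n+1)/(2\ln(2/\alpha))\rfloor$.
  By \eqref{eq:birthday}, $\pi(n,M)\le\alpha/2$, so $\kappa_i\ge n+1$
  and the size in Theorem~\ref{thm:lower}(a) is $0$.
  For $N<M$ we have $\pi(N,M)>0$,
  and the bound in Theorem~\ref{thm:lower}(b) tends to infinity with $i$.

  Part (b) is Freedman's argument \cite{Freedman}.
  Apply $\phi$ to a random $n$-tuple of distinct training examples.
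  Under exchangeability, given the bag of all $N+1$ examples,
  the error probability is the mean of $\phi$
  under $n+1$ draws without replacement from the bag.
  Draws with replacement are IID,
  and they use distinct positions with probability $\pi(n,N+1)$.
  Hence the error probability is at most $\alpha/\pi(n,N+1)$,
  which is at most $\alpha'$ by \eqref{eq:birthday}.
\end{proof}

There is no conflict with \cite{Vovk}.
The guarantees given there may fail on an event of small probability,
and such an event can dominate the expected length.

\section{Conclusion}
\label{sec:conclusion}

At a fixed coverage, conformal prediction is not universal under randomness
in the sense of minimax rates.
Its worst-case loss is the change of exponent from $a$ to $a^*$,
and one construction keeps the loss within this limit on all models.
The following questions remain open.
\begin{itemize}
\item
  Is a logarithmic factor needed in Theorem~\ref{thm:rates}(a) for $a>1/2$?
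\item
  The models of Subsect.~\ref{subsec:lower} were designed for the lower bound.
  Does a polynomial gap occur in a model that is used in applications?
\item
  The constants in Theorem~\ref{thm:upper} are large,
  and the vote averages over all subsamples.
  Can the factor in front of $\Delta(\phi,Q)$ be reduced to $1$,
  and how few subsamples suffice?
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

We use three standard facts about IID random elements $Z_1,\dots,Z_l$,
all due to Hoeffding \cite{H48,H63}.
\begin{itemize}
\item
  A symmetric square-integrable function $h$ of them can be written as
  $\E h+\sum_{\emptyset\ne T\subseteq\{1,\dots,l\}}h_{|T|}(Z_T)$,
  where each $h_j$ is symmetric and has mean zero in each of its arguments.
  The terms are orthogonal.
\item
  Let $U$ be a U-statistic of order $r$, that is, the average of a kernel $g$
  over all $r$-tuples with distinct indices.
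  Then $\operatorname{Var}U\le(r/l)\operatorname{Var}g$.
\item
  If $g$ takes values in $[0,1]$, each of $U-\E U$ and $\E U-U$
  exceeds $x>0$ with probability at most $\exp(-2\lfloor l/r\rfloor x^2)$.
\end{itemize}
We write $Q_A$ for $Q$ conditioned on a measurable set $A$.

\subsection{Two consequences of validity under randomness}

Fix a randomness predictor $\phi$ with $n$ training examples.
For a probability measure $Q$ on $\bZ$, set
\[
  p_Q(z):=\int\phi(S,z)\,Q^n(\mathrm dS),
  \quad
  d(Q):=\alpha-Qp_Q\ge0,
  \quad
  w(Q):=Q\bigl(p_Q(1-p_Q)\bigr).
\]
Thus $d$ measures how conservative $\phi$ is,
and $2w$ is the probability that two independent runs of $\phi$
disagree about a test example.
Set also
\[
  s:=2+\ln n,
  \qquad
  \gamma:=\frac{\alpha(1-\alpha)}5,
  \qquad
  \eta:=\frac{\gamma^2}{\sqrt{ns}}.
\]

\begin{lemma}\label{lem:valid}
  For every $Q$:
  \begin{enumerate}
  \item[(a)]
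    $d(Q)+w(Q)\ge\eta$;
  \item[(b)]
    if $Q(A)\ge1-\epsilon$ and $\epsilon\le1/2$,
    then $d(Q_A)\le2d(Q)+4n^2\epsilon^2$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Write $p,d,w$ for $p_Q,d(Q),w(Q)$, and suppose that $d+w<\eta$.
  Let $t:=(ns)^{-1/2}$, so that $\eta=\gamma^2t$,
  and let $Q'$ have density $1+t(p-Qp)\in[0,2]$ with respect to $Q$.
  The variance of $p$ under $Q$ is
  $(\alpha-d)(1-\alpha+d)-w\ge5\gamma-d-w$.
  Since $\gamma\le1/20$,
  \[
    Q'p\ge\alpha-d+t(5\gamma-d-w)\ge\alpha+5\gamma t-2\eta\ge\alpha+4.9\gamma t.
  \]
  Let $\Lambda$ be the density of $(Q')^n$ with respect to $Q^n$,
  and let $G(S):=Q\bigl(p(1-\phi(S,\cdot))\bigr)$.
  Then $0\le G\le1$ and $Q^nG=w$.
  From $\phi(S,z)\ge p(z)-p(z)(1-\phi(S,z))$ we get
  \[
    (Q')^{n+1}\phi\ge Q'p-2Q^n(\Lambda G).
  \]
  By $1+x\le\e^x$ and Hoeffding's lemma,
  $Q^n\Lambda^s\le\exp(ns^2t^2/8)=\e^{s/8}$.
  H\"older's inequality and $s\ge2$ now give
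  \[
    2Q^n(\Lambda G)
    \le2\e^{1/8}w^{1-1/s}
    \le2\e^{1/8}\gamma t\,(ns)^{1/(2s)}
    \le2\e^{1/8+1/2+1/(2\e)}\gamma t
    \le4.5\gamma t.
  \]
  So $(Q')^{n+1}\phi>\alpha$, which contradicts validity.

  (b) We may assume $Q(A)=1-\epsilon$ with $\epsilon>0$.
  Let $\Phi(t)$ be the error probability of $\phi$
  under $(1-t)Q_A+tQ_{\bZ\setminus A}$.
  This is a polynomial whose coefficients
  in the Bernstein basis of degree $n+1$ lie in $[0,1]$.
  Hence $|\Phi''|\le2n(n+1)\le4n^2$ on $[0,1]$, and
  \[
    \Phi(0)\ge2\Phi(\epsilon)-\Phi(2\epsilon)-4n^2\epsilon^2.
  \]
  It remains to substitute $\Phi(0)=\alpha-d(Q_A)$,
  $\Phi(\epsilon)=\alpha-d(Q)$, and $\Phi(2\epsilon)\le\alpha$.
\end{proof}

\subsection{Reweighting subsamples}

Let $Z_1,\dots,Z_l$ be IID with distribution $Q$,
let $2\le r\le l$, and let $g:\bZ^r\to[0,1]$ be measurable.
A bar denotes the average over all $r$-tuples of distinct indices.
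Define
\begin{align*}
  \Low_K(g)
  &:=\min\{\overline{\omega g}:0\le\omega\le K,\ \bar\omega=1\},\\
  \mu_l(g)
  &:=\sup\{Q_A^rg:Q(A)\ge1-1/l\},
\end{align*}
where $\omega$ ranges over weights on the index tuples.
The random variable $\Low_K(g)$ is a symmetric function of the sample.

The next lemma does not involve validity.
It says that a bounded reweighting brings the mean of $g$ down to $\mu_l(g)$,
up to an error that is quadratic in $r/l$.
Treating influential single points separately, as its proof does,
is an idea from the theory of sharp thresholds \cite{Friedgut}.

\begin{lemma}\label{lem:reweight}
  \begin{enumerate}
  \item[(a)]
    With probability at least $1/64$,
    \[
      \Low_4(g)\le\mu_l(g)+64(r/l)^2.
    \]
  \item[(b)]
    Let $j$ be an integer with $1\le j\le l/r$, and let $l':=\lfloor l/j\rfloor$.
    With probability at least $1-\e^{-j/8192}$,
    \[
      \Low_{512}(g)\le\mu_{l'}(g)+64(r/l')^2.
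    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Set $\rho:=r/l$ and $\mu':=\mu_l(g)+64\rho^2$.
  We may assume $\mu'<1$, and then $\rho<1/8$.
  Let $\mathcal G$ be the event $\Low_4(g)\le\mu'$,
  and suppose that $\delta:=\Prob(\mathcal G)<1/64$.
  Let $H(S)$ be the probability of $\mathcal G$ given $(Z_1,\dots,Z_r)=S$.
  The decomposition of $h:=1_{\mathcal G}$ gives
  \[
    H=\delta+\sum_{i=1}^rh_1(Z_i)+H',
    \qquad
    \E h_1^2\le\frac\delta l,
    \qquad
    \E(H')^2\le\rho^2\delta.
  \]
  Indeed, $\sum_{j\ge1}\binom lj\E h_j^2\le\delta$,
  $\E(H')^2=\sum_{j\ge2}\binom rj\E h_j^2$,
  and $\binom rj\le\rho^j\binom lj$.

  Let $A:=\{z:h_1(z)\le1/8\}$.
  By Chebyshev's inequality, $Q(A)\ge1-1/l$.
  We claim that
  \begin{equation}\label{eq:rare}
    Q^r\bigl(A^r\cap\{H>1/2\}\bigr)\le3\rho^2.
  \end{equation}
  The independent variables $W_i:=8h_1(Z_i)1_A(Z_i)$, $i\le r$,
  satisfy $W_i\le1$, $\E W_i\le0$, and $\sum_i\E W_i^2\le\rho$.
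  For $t>0$ and $x\le1$ we have $\e^{tx}\le1+tx+x^2\e^t$.
  Choosing $\e^t=2/\rho$, we obtain
  \[
    \Prob\Bigl(\sum_iW_i\ge2\Bigr)\le\exp(\rho\e^t-2t)=\e^2\rho^2/4\le2\rho^2.
  \]
  Also, $\Prob(H'>15/64)\le\rho^2$ by Chebyshev's inequality.
  On $A^r\cap\{H>1/2\}$ one of these two events occurs,
  which proves \eqref{eq:rare}.

  Call $S\in\bZ^r$ \emph{regular} if $S\in A^r$ and $H(S)\le1/2$.
  Set $\omega(S):=1/(1-H(S))\in[1,2]$ for regular $S$,
  and $\omega(S):=0$ otherwise.
  As $\mathcal G$ is symmetric,
  \begin{equation}\label{eq:identity}
    \E\Bigl(1_{\mathcal G^c}\,\overline{\omega(g-\mu')}\Bigr)
    =Q^r\bigl((1-H)\,\omega\,(g-\mu')\bigr)
    =Q^r\bigl((g-\mu')1_{\text{regular}}\bigr).
  \end{equation}
  We have $Q_A^rg\le\mu'-64\rho^2$ and $Q(A)^r\ge1-\rho\ge7/8$.
  Together with \eqref{eq:rare}, this shows that
  the right-hand side of \eqref{eq:identity}
  is at most $-56\rho^2+3\rho^2=-53\rho^2$.

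  Now consider the left-hand side.
  On $\mathcal G^c\cap\{\bar\omega\ge1/2\}$
  the weights $\omega/\bar\omega$ are at most $4$,
  so the integrand is positive by the definition of $\mathcal G$.
  On $\{\bar\omega<1/2\}$ the integrand is at least $-1/2$,
  and more than half of the tuples are irregular.
  The fraction of irregular tuples is a U-statistic
  with mean at most $\rho+3\rho^2\le2\rho\le1/4$,
  and hence with variance at most $2\rho^2$.
  So $\Prob(\bar\omega<1/2)\le32\rho^2$,
  and the left-hand side of \eqref{eq:identity} is at least $-16\rho^2$.
  This is a contradiction.

  (b) Call an $l'$-element subset of $\{1,\dots,l\}$ \emph{good}
  if its examples satisfy the inequality in (a), with $l'$ in place of $l$.
  The fraction of good subsets is a U-statistic of order $l'$
  with mean at least $1/64$.
  It is therefore at least $1/128$
  with probability at least $1-\exp(-2j/128^2)$.
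  Suppose this happens.
  Each good subset carries a probability distribution on its $r$-tuples
  that is at most $4$ times the uniform one
  and gives $g$ a mean of at most $\mu_{l'}(g)+64(r/l')^2$.
  Average these distributions over the good subsets.
  A uniform tuple from a uniform subset is uniform,
  so the average is at most $4\cdot128$ times
  the uniform distribution on all tuples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof the constants depend only on $\alpha$.
Fix $Q$ and $B$, and write $p:=p_Q$, $d:=d(Q)$, and $k:=N/n$.
Set
\[
  \varepsilon:=Ck^{-2}\exp(-ck\sqrt\eta),
\]
which has the form of the last term in \eqref{eq:upper};
its constants may also change from line to line.
The training examples are IID, so their random reordering can be ignored.

\paragraph{Step 1: reduction to calibration.}
By the Neyman--Pearson lemma there are $\lambda\ge0$ and $f^*:\bZ\to[0,1]$
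such that $Qf^*=\alpha$, $f^*=1$ $\nu_+$-a.e., and $f^*=0$ $\nu_-$-a.e.,
where $\nu_+-\nu_-$ is the Jordan decomposition of $\tilde Q-\lambda Q$.
We have $\nu_+(\bZ)\le1$, $\nu_-(\bZ)\le\lambda$,
and $\lambda\alpha\le\tilde Qf^*\le1$.
For every $f:\bZ\to[0,1]$,
\[
  \tilde Q(f^*-f)=\nu_+(1-f)+\nu_-f+\lambda(\alpha-Qf).
\]
In particular, $f^*$ attains the oracle size.
Let $p'(z)$ be the probability that $\phi^{[N]}$ excludes $z$
when it is trained on a sample from $Q$.
Since $Qp'=\alpha$,
\begin{equation}\label{eq:excess}
  \Delta(\phi,Q)=\nu_+(1-p)+\nu_-p+\lambda d,
  \qquad
  \Delta(\phi^{[N]},Q)=\nu_+(1-p')+\nu_-p'.
\end{equation}

Define
\[
  \hat\alpha_-:=\frac{1+|\{l<i\le N:\zeta_i=2\}|}{m+1},
  \qquad
  \hat\alpha_+:=\frac{|\{l<i\le N:\zeta_i\ge1\}|}{m+1}.
\]
If the test score is $2$, the left-hand side of \eqref{eq:p-value}
is $\tau\hat\alpha_-$.
It exceeds $\alpha$ with probability (over $\tau$)
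at most $(\hat\alpha_--\alpha)_+/\alpha$.
If the test score is $0$, the left-hand side is
$\hat\alpha_++\tau(1-\hat\alpha_+)$.
It is at most $\alpha$ with probability
at most $(\alpha-\hat\alpha_+)_+/(1-\alpha)$.
Since $\E\bar p(z)=p(z)$, the score of $z$ differs from $2$
with probability at most $J(1-p(z))$,
and differs from $0$ with probability at most $Jp(z)$.
Hence, for all $z$,
\[
  1-p'(z)\le J(1-p(z))+\frac{\E(\hat\alpha_--\alpha)_+}{\alpha},
  \qquad
  p'(z)\le Jp(z)+\frac{\E(\alpha-\hat\alpha_+)_+}{1-\alpha}.
\]
In view of \eqref{eq:excess}, $\lambda d\le\Delta(\phi,Q)$, and $\lambda\le1/\alpha$,
it suffices to prove
\begin{equation}\label{eq:goal}
  \E(\hat\alpha_--\alpha)_+\le\varepsilon,
  \qquad
  \E(\alpha-\hat\alpha_+)_+\le4d+\varepsilon.
\end{equation}

\paragraph{Step 2: the distribution of the scores.}
Set $\alpha_-:=Qf_-$ and $\alpha_+:=Qf_+$.
These are functions of the first $l$ examples.
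We claim that each of
\[
  V_-:=\alpha_--\alpha+\eta/2,
  \qquad
  V_+:=\alpha-\alpha_+-4d+\eta/2
\]
satisfies
\begin{equation}\label{eq:tail}
  \Prob(V_\pm>Cj^2/k^2)\le\e^{-j/8192},
  \qquad j=1,2,\dots.
\end{equation}
If $j>l/(2n)$, then $j>k/4$,
and \eqref{eq:tail} holds with $C\ge32$ because $V_\pm\le2$.
So let $j\le l/(2n)$.

We apply Lemma~\ref{lem:reweight} with $r=2n$ to the following functions
of $(S,S')\in\bZ^n\times\bZ^n$:
\[
  g_-:=Q\bigl(\phi(S,\cdot)\phi(S',\cdot)\bigr),
  \qquad
  g_+:=Q\bigl((1-\phi(S,\cdot))(1-\phi(S',\cdot))\bigr).
\]
Let $0\le\omega\le512$ and $\bar\omega=1$.
The inequality $xx'\ge1-(1-x)-(1-x')$ for $x,x'\in[0,1]$ shows that
the $\omega$-weighted average of $\phi(S,z)\phi(S',z)$
is at least $1-J(1-\bar p(z))$.
Being nonnegative, this average is at least $f_-(z)$.
The same argument applies to $1-\phi$ and $1-f_+$.
Integrating over $z\sim Q$, we get
\begin{equation}\label{eq:low}
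  \alpha_-\le\Low_{512}(g_-),
  \qquad
  1-\alpha_+\le\Low_{512}(g_+).
\end{equation}

Let $l':=\lfloor l/j\rfloor$ and $\epsilon:=1/l'$.
Then $\epsilon\le1/2$ and $n\epsilon\le4j/k$.
Let $Q':=Q_A$, where $Q(A)\ge1-\epsilon$.
We have $Qf\le Q'f+\epsilon$ for all $f:\bZ\to[0,1]$.
Lemma~\ref{lem:valid}(a) for $Q'$ and Lemma~\ref{lem:valid}(b) give
\begin{align*}
  (Q')^{2n}g_-
  &=Q(p_{Q'}^2)
  \le\alpha-d(Q')-w(Q')+\epsilon
  \le\alpha-\eta+\epsilon,\\
  (Q')^{2n}g_+
  &=Q\bigl((1-p_{Q'})^2\bigr)
  \le1-\alpha+d(Q')-w(Q')+\epsilon\\
  &\le1-\alpha-\eta+2d(Q')+\epsilon
  \le1-\alpha-\eta+4d+8n^2\epsilon^2+\epsilon.
\end{align*}
The final expressions therefore bound $\mu_{l'}(g_-)$ and $\mu_{l'}(g_+)$.
Since $\eta n^2\ge c$,
\[
  \epsilon\le\frac\eta2+\frac{\epsilon^2}{2\eta}\le\frac\eta2+\frac{Cj^2}{k^2}.
\]
Now \eqref{eq:tail} follows from \eqref{eq:low} and Lemma~\ref{lem:reweight}(b).

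By \eqref{eq:tail}, $\Prob(V_\pm>x)\le C\exp(-ck\sqrt x)$ for all $x>0$.
Integration over $x>\eta/4$ yields
\begin{equation}\label{eq:population}
  \E(V_\pm-\eta/4)_+\le\varepsilon.
\end{equation}

\paragraph{Step 3: the calibration error.}
Set $U_-:=\hat\alpha_--\alpha_-$ and $U_+:=\alpha_+-\hat\alpha_+$.
Given the first $l$ examples, the counts in $\hat\alpha_\pm$
are binomial with parameters $m$ and $\alpha_\pm$.
By Hoeffding's inequality, for $x>0$,
\[
  \Prob(U_\pm>x)\le\exp\bigl(-2m(x-1/m)_+^2\bigr)\le\exp(2-mx^2).
\]
Since $m\ge N/3$, we have $m\eta^2\ge ck/s$. Therefore,
\begin{equation}\label{eq:calibration}
  \E(U_\pm-\eta/4)_+
  \le Cn^{-1/2}\e^{-ck/s}
  \le Cn^{-1/2}(s/k)^2\e^{-ck/(2s)}
  \le\varepsilon.
\end{equation}
The last step uses $s^2\le C\sqrt n$ and $\sqrt\eta\le C/s$.
Finally,
\begin{align*}
  \hat\alpha_--\alpha&=(U_--\eta/4)+(V_--\eta/4),\\
  \alpha-\hat\alpha_+&=(U_+-\eta/4)+(V_+-\eta/4)+4d,
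\end{align*}
so \eqref{eq:population} and \eqref{eq:calibration} imply \eqref{eq:goal}.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Call a sequence of examples \emph{consistent}
if they have a common index and all satisfy \eqref{eq:model}
for some common $\theta$ and $\sigma$.
We first show that
\emph{a finite sequence is consistent
if all its subsequences of length at most $4$ are}.
Under this hypothesis the index $i$ is common, and there are two cases.
\begin{itemize}
\item
  Suppose two examples have the same cell and different $t$.
  They determine $\theta$ through $v_j-v'_j=(t_j-t'_j)\theta$.
  Adjoining this pair to any two examples,
  we see that all labels agree with this $\theta$,
  and that examples in the same cell have the same sequence $(v_j-t_j\theta)_j$.
  Use these sequences to define $\sigma$.
\item
  Otherwise, examples in the same cell have the same $t$, and hence the same $v$.
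  Examples with $b=0$ have label $0$,
  and those with $b=1$ in the same cell have a common label in $R_i\mathbb T$.
  Choose $\theta$ to fit the labels, and then choose $\sigma$ to fit the sequences $v$.
\end{itemize}
The explicit conditions in the two cases also show that consistency
is a measurable property.

\paragraph{Part (a).}
Let $\mathcal D_i$ be the event that the objects $x_1,\dots,x_{n+1}$
all have index $i$ and lie in distinct cells.
Call an object \emph{flagged} if $b=1$.
The predictor follows the first of these rules that applies.
\begin{enumerate}
\item
  If $z_1,\dots,z_n$ is inconsistent, output $\bY$.
\item
  If $\mathcal D_i$ holds for some $i$, the test object is flagged,
  and its cell is among the $\kappa_i$ smallest cells
  of the flagged objects in $x_1,\dots,x_{n+1}$, output $\emptyset$.
\item
  Output the set of all $y$ for which $z_1,\dots,z_n,(x_{n+1},y)$ is consistent.
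\end{enumerate}
This predictor is deterministic and train-invariant.

To check validity, let $Q$ be an arbitrary probability measure on $\bZ$.
An error under rule~3 means that $z_1,\dots,z_{n+1}$ is inconsistent
but becomes consistent when $z_{n+1}$ is deleted.
In an inconsistent sequence at most $4$ positions have this property,
because each of them must belong to a fixed inconsistent subsequence
of length at most $4$.
By symmetry, such an error has probability at most $4/(n+1)$.

For rule~2, let $q_i$ be the $Q$-probability of index $i$.
The probability of $\mathcal D_i$ is $(n+1)!$ times
the elementary symmetric polynomial of degree $n+1$
in the probabilities of the $M_i$ cells with index $i$.
By Maclaurin's inequality it is at most $q_i^{n+1}\pi(n,M_i)$.
On $\mathcal D_i$, at most $\kappa_i$ of the $n+1$ objects
satisfy the condition that rule~2 imposes on the test object.
So rule~2 is used with probability at most
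\[
  \sum_{i:\,\pi(n,M_i)>0}\frac{\kappa_i}{n+1}\,q_i^{n+1}\pi(n,M_i)
  \le\alpha-\frac4{n+1}.
\]
The total probability of error is at most $\alpha$.

Now let $Q\in\QQ_i$.
Almost surely the data are consistent and all the sequences $t$ are distinct.
If $\mathcal D_i$ fails, the objects determine $\theta$,
and the output is $\{y_{n+1}\}$.
The output is also $\{y_{n+1}\}$ if the test object is not flagged.
In the remaining case the output is $\emptyset$ under rule~2
and $R_i\mathbb T$ under rule~3; the latter set contributes $R_i$ to the size.
The flags are independent of the cells.
By symmetry, the output is $R_i\mathbb T$ with probability
$\pi(n,M_i)\,\E(K_i-\kappa_i)_+/(n+1)$, as required.

\paragraph{Part (b).}
We may assume $\pi(N,M_i)>0$.
Draw $\theta$ and all $\sigma_{u,j}$ independently and uniformly from $\mathbb G_i$,
and then draw $N+1$ independent examples from $Q_{i,\theta,\sigma}$.
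Condition on the cells being distinct, an event of probability $\pi(N,M_i)$.
The resulting distribution $P$ of the examples is exchangeable,
so $P\psi\le\alpha'$.

Different examples now use different rows of $\sigma$.
Given $\theta$ and all the components $b,u,t$,
the sequences $v$ are therefore independent and uniform.
Hence $\theta$ is independent of the objects.
The training labels involve only coordinates of $\theta$
other than the one indexed by the test cell.
It follows that, given the training examples and a flagged test object,
the test label is uniform on $R_i\mathbb T$.
In binary classification the false label is then uniform as well.
In both cases the average size of $\psi$ under $P$ is at least
\[
  R_i\,P\bigl(b_{N+1}(1-\psi)\bigr)\ge R_i(\beta_i-\alpha'),
\]
where $b_{N+1}$ is the flag of the test object.
Multiplying by $\pi(N,M_i)$ gives a lower bound
on the mean of $\size(\psi,Q_{i,\theta,\sigma})$ over $\theta$ and $\sigma$,
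and so on its supremum.
\qed

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}

\paragraph{Part (a).}
By Theorem~\ref{thm:upper}, for $N\ge2n$,
\[
  \DX_N(\QQ)
  \le
  C\DR_n(\QQ)
  +C\Bigl(\frac nN\Bigr)^2\exp\left(-\frac{cN}{n^{5/4}(2+\ln n)^{1/4}}\right).
\]
Let $N$ be large.
If $a\le1/2$, take $n:=\lfloor N^{2/(2+a)}\rfloor$;
both terms are $O(N^{-2a/(2+a)})$.
If $a>1/2$, take $n:=\lfloor N^{4/5}/(A\ln N)\rfloor$ for a constant $A$.
The first term is $O(N^{-4a/5}\ln^aN)$.
The second is at most $CN^{-cA^{5/4}}$, which is of smaller order if $A$ is large.

\paragraph{Part (b).}
Here the constants depend on $\alpha$ and $a$.
Let $a_0:=\min(a,1/2)$, so that $a^*=2a/(2+a_0)$.
Let $I:=\{i\in\mathbb N:i^{-a_0}\le1-\alpha\}$, and set
\[
  L_i:=i^{-a_0},
  \qquad
  \beta_i:=\alpha+L_i,
  \qquad
  R_i:=i^{a_0-a},
  \qquad
  M_i:=\lceil i^{2+a_0}\rceil.
\]
Then $R_iL_i=i^{-a}$ and $R_i\le1$.
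If $a\le1/2$, then $R_i=1$, so the argument covers binary classification too.
Let $\QQ:=\bigcup_{i\in I}\QQ_i$.
On this model the excess size equals the size.

For the lower bound, take the least $i\in I$ with $i^{2+a_0}\ge n(n+1)$.
Then $i\le Cn^{2/(2+a_0)}$, and $\pi(n,M_i)\ge1/2$ by \eqref{eq:birthday}.
Theorem~\ref{thm:lower}(b) gives
\[
  \DX_n(\QQ)\ge R_iL_i/2\ge cn^{-a^*}.
\]
As $L_i\ge cn^{-2/5}$, raising the level by $O(n^{-1/2})$
changes this bound only by a factor of $1-o(1)$.

For the upper bound we may assume $n\ge8/\alpha$,
since for smaller $n$ the predictor $\phi\equiv0$ will do.
Take $\phi$ from Theorem~\ref{thm:lower}(a).
Let $Q\in\QQ_i$ and $x:=n/i$;
we may assume $\pi(n,M_i)>0$, since otherwise the size is $0$.
By \eqref{eq:birthday} and $M_i\le2i^2/L_i$,
we have $1/\pi(n,M_i)\ge1+L_ix^2/4$.
Together with $\alpha-4/(n+1)\ge\alpha/2$, this gives
\[
  \frac{\kappa_i}{n+1}\ge\alpha-\frac5n+\frac{\alpha L_ix^2}8.
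\]
With $W:=K_i/(n+1)-\beta_i$, we obtain
\[
  \size(\phi,Q)\le R_i\,\E\Bigl(W+L_i+\frac5n-\frac{\alpha L_ix^2}8\Bigr)_+.
\]
If $\alpha x^2\le96$, then $i\ge cn$, and so
\[
  \size(\phi,Q)\le R_i(L_i+6n^{-1/2})\le Cn^{-a}.
\]
If $\alpha x^2>96$, then $n>i$ and $n^{-1/2}\le L_i$,
so $L_i+5/n\le6L_i\le\alpha L_ix^2/16$.
Hoeffding's inequality gives $\E(W-t)_+\le n^{-1/2}\e^{-2nt^2}$ for $t\ge0$.
Taking $t=\alpha L_ix^2/16$ and using $nL_i^2\ge1$, we conclude that
\[
  \size(\phi,Q)
  \le R_iL_i\exp(-\alpha^2x^4/128)
  \le Ci^{-a}x^{-a}
  =Cn^{-a}.
\]
Both bounds are uniform in $i$, so $\DR_n(\QQ)\le Cn^{-a}$.
\qed

\end{document}
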